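\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcZ}{\mathcal Z}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rd}{\mathrm d}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1 --}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
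\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Clip}{Clip}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\atanh}{atanh}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Fundamental Limits of the Inverse Ising Problem:\\
Bayes-Optimal Learning of the Sherrington--Kirkpatrick Model\\ at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse Ising problem asks for the couplings of an Ising model, given independent samples from it. We study it for the Sherrington--Kirkpatrick model on $d$ spins, with a number of samples proportional to $d$. Earlier rigorous work gives sample-complexity bounds, and earlier sharp predictions are non-rigorous and concern particular estimators at high temperature. We prove that at every inverse temperature $\beta$, including the whole spin glass phase, an explicit $O(d^3)$-time algorithm reaches the Bayes-optimal mean squared error to any fixed accuracy. The algorithm approximately samples the posterior of the couplings, yet it never evaluates a partition function or simulates the spin system. For $\beta\leq1$ we also give a formula for the limiting Bayes-optimal error, and show that it is attained by applying an explicit algebraic function to the eigenvalues of the empirical correlation matrix. The proof has three ingredients: $(i)$ a data-driven Gaussian surrogate for the spin correlations, accurate against all test matrices of bounded operator norm, $(ii)$ a stability estimate showing that this weak accuracy determines the posterior, and $(iii)$ the analysis of a rotationally invariant denoising problem.
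\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Setting of the problem}

A symmetric $d\times d$ matrix $J$ defines the Ising distribution
\begin{equation*}
P_J(\sigma)\coloneqq\frac{1}{Z(J)}\exp\Big(\frac12\sigma^\top J\sigma\Big),\qquad \sigma\in\{\pm1\}^d .
\end{equation*}
In the Sherrington--Kirkpatrick (SK) model at inverse temperature $\beta>0$, the couplings are $J^\star=\beta W$ with $W\sim\GOE(d)$. That is, the entries $W_{ij}\sim\mathcal N(0,(1+\delta_{ij})/d)$ are independent for $i\leq j$. A learner who knows $\beta$ receives samples $\mcD=\{\sigma^1,\dots,\sigma^n\}$ drawn independently from $P_{J^\star}$, and must estimate $J^\star$. The smallest possible error is
\begin{equation*}
\MMSE_d\coloneqq\frac1d\,\EE\big\|J^\star-\EE[J^\star|\mcD]\big\|^2,
\end{equation*}
in Frobenius norm. The zero estimator has error $\beta^2+o(1)$. The diagonal of $J^\star$ is not identifiable, but it contributes only $O(1/d)$. We let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$, so that there is a constant number of observed bits per unknown.

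The posterior has density
\begin{equation}\label{eq:posterior}
\PP(J|\mcD)\propto\exp\Big(-\frac{d}{4\beta^2}\|J\|^2+\frac n2\Tr[J\hG]-n\log Z(J)\Big),
\qquad \hG\coloneqq\frac1n\sum_{a=1}^n\sigma^a(\sigma^a)^\top .
\end{equation}
The gradient of its logarithm involves the correlation matrix $\Gamma(J)\coloneqq\EE_{\sigma\sim P_J}[\sigma\sigma^\top]$, which is a spin glass average. We ask whether $\MMSE_d$ can nevertheless be reached in polynomial time, and what its value is.

\subsection{Motivations and related work}

Learning Ising models goes back to Boltzmann machines \cite{AHS85}; see \cite{NZB17} for a review. General guarantees such as \cite{KM17} are exponential in the $\ell_1$ norm of the rows of $J$, which is of order $\sqrt d$ here. For the SK model, polynomial guarantees were obtained for $\beta<1/4$ in \cite{AJK24}, for $\beta<1$ in \cite{GM24}, and for $\beta\leq\sqrt{\log d}$ in \cite{CK24}. These works control total variation or entrywise errors. They do not identify the optimal error at a given sample size, or an estimator that attains it.

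The closest works to ours are those of Berg \cite{Ber17} and of Bachschmid-Romano and Opper \cite{BO17}. They consider the same limit, and use the replica and cavity methods to find the best estimator among those that fit each row of $J$ separately. Their analysis is limited to the paramagnetic phase, and \cite{BO17} leaves open even the effect of symmetrizing the estimate. To our knowledge, the optimum over all estimators had not been determined at any temperature.

For $\beta>1$ there is an apparent computational obstacle. Likelihood-based methods usually estimate $\Gamma(J)$ by sampling from $P_J$. Efficient samplers are known for $\beta<1$ \cite{DHMR26}, but stable algorithms fail for $\beta>1$ \cite{EMS22}. Mean-field inversion \cite{KR98} avoids sampling, but breaks down when there are several thermodynamic states. The heuristics of \cite{NB12,DR16} therefore cluster the samples and apply mean-field equations within each cluster. Our surrogate also works state by state.

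Within a state we use the covariance predicted by the Thouless--Anderson--Palmer (TAP) theory \cite{TAP77,Ple82}. Strong forms of this prediction are proved at high temperature in \cite{EG24,BSXY24}. At low temperature, TAP equations and free energies are studied in \cite{AJ19,CPS23}. We need a weak form of the covariance formula at all $\beta$, for the unperturbed model and for states that can be found from the data. We prove it using stochastic localization \cite{Eld20,EM22}, the cavity method, an area argument as in \cite{DAM17}, and the device of many nearly orthogonal replicas from \cite{Sub24,CPS23}.

We compare with a Gaussian model only on test matrices of bounded operator norm. This technique comes from universality results for ellipsoid fitting \cite{MB23} and for matrix sensing \cite{XMZK25}, where it reduces Bayes-optimal learning to rotationally invariant denoising. Our stability estimate adapts the coupling analysis of projected and inexact Langevin algorithms \cite{BEL18,DK19} to errors in the dual norm. The optimal shrinkage function is an instance of the oracle of Ledoit and P\'ech\'e \cite{LP11}, which is by construction optimal among estimators that keep the sample eigenvectors. We show that for $\beta\leq1$ it is optimal among all estimators.

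\subsection{Main contributions}

First, we show that this learning problem has no computational-to-statistical gap. For all $\alpha,\beta>0$, a cubic-time algorithm approximately samples the posterior and reaches $\MMSE_d$ (Theorem~\ref{thm:main}). Second, we compute $\lim\MMSE_d$ for all $\alpha>0$ and $\beta\leq1$, critical point included, and give an optimal estimator in closed form (Theorem~\ref{thm:formula}).

\subsection{Notations}

$\mcS_d$ is the space of symmetric $d\times d$ matrices, and $\tr\coloneqq\frac1d\Tr$. Scalar functions act on $\mcS_d$ through the eigenvalues. We write $\|\cdot\|$ for the Euclidean norm of vectors, matrices and tensors, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\|\cdot\|_{(r)}$ for the sum of the $r$ largest singular values. A map $F:\mcS_d\to\mcS_d$ is \emph{monotone} if $\Tr[(F(X)-F(Y))(X-Y)]\geq0$ for all $X,Y$. Lipschitz constants and the Wasserstein distance $\mathcal W_2$ refer to $\|\cdot\|$. The symbols $o_P$ and $O_P$ denote bounds in probability, and apply to the norm in the case of vectors. Constants $C$ depend only on $\alpha$ and $\beta$, unless a subscript says otherwise.

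\section{Main results}
\subsection{The estimator}

Fix an accuracy parameter $\eta\in(0,1)$ and let $f_\eta(x)\coloneqq1/\max(x,\eta)$. For $m\in\RR^d$ and $J\in\mcS_d$, set
\begin{equation*}
B_\eta(m)\coloneqq\Diag\big(f_\eta(1-m_i^2)\big)+\beta^2\Big(1-\frac{\|m\|^2}{d}\Big)I,
\qquad F_\eta(m,J)\coloneqq f_\eta\big(B_\eta(m)-J\big).
\end{equation*}
The matrix $F_\eta(m,J)$ is a regularized version of the covariance of a Gaussian vector with precision matrix $B_\eta(m)-J$. The algorithm has three steps.

\head{Finding the states} Let $\Pi$ be the orthogonal projection onto the span of the first $k\coloneqq\lceil d^{3/4}\rceil$ samples. With $\ell\coloneqq\lceil\eta^{-3}\rceil$, define
\begin{equation}\label{eq:surrogate}
\Gamma_\eta(J)\coloneqq\Pi\hG\Pi+\frac1\ell\sum_{a=1}^{\ell}F_\eta(\Pi\sigma^{k+a},J).
\end{equation}

\head{Sampling} Let $\gamma\coloneqq\eta^5$, $N\coloneqq\lceil\eta^{-6}\rceil$ and $Y_0\coloneqq0$. For $0\leq j<N$, draw a fresh $W_j\sim\GOE(d)$ and set
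\begin{equation}\label{eq:iteration}
Y_{j+1}\coloneqq\Clip\Big((1-\gamma)Y_j+\gamma\frac{\beta^2n}{d}\big(\hG-\Gamma_\eta(Y_j)\big)+\beta\sqrt{2\gamma}\,W_j\Big),
\end{equation}
where $\Clip$ truncates the eigenvalues to $[-3\beta,3\beta]$.

\head{Averaging} Output the mean $\widehat J_\eta$ of $Y_N$ over $\lceil1/\eta\rceil$ independent runs on the same data.

\medskip\noindent
The cost is that of $O(\eta^{-10})$ matrix products and diagonalizations, hence $O(d^3)$ arithmetic operations for fixed $\eta$.

\subsection{Bayes-optimality at every temperature}

\begin{theorem}[Optimal learning in polynomial time]\label{thm:main}
For all $\alpha,\beta>0$ there are $C,\eta_0>0$ such that, for every $\eta<\eta_0$,
\begin{align}
\limsup_{d\to\infty}\ \frac1d\,\EE\,\mathcal W_2^2\big(\mathrm{Law}(Y_N|\mcD),\ \mathrm{Law}(J^\star|\mcD)\big)&\leq C\eta^{1/3},\label{eq:W2}\\
\limsup_{d\to\infty}\ \Big(\frac1d\,\EE\|\widehat J_\eta-J^\star\|^2-\MMSE_d\Big)&\leq C\eta^{1/3}.\label{eq:excess}
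\end{align}
In particular, if $\eta=\eta_d\to0$ slowly enough, then $\widehat J_\eta$ is computed in polynomial time and has error $\MMSE_d+o(1)$.
\end{theorem}

\begin{remark}
The data carry at most $nd$ bits, so the Gaussian rate-distortion bound gives $\liminf\MMSE_d\geq\beta^216^{-\alpha}$. Hence \eqref{eq:excess} also gives optimality up to a factor arbitrarily close to $1$.
\end{remark}

\subsection{Limit of the MMSE}

Let $\beta\leq1$ and $U(w)\coloneqq(1-w)(1-\beta^2w)/w$. For $x\geq0$, consider the cubic equation
\begin{equation}\label{eq:cubic}
(w-\alpha x)(1-w)(1-\beta^2w)=\alpha w .
\end{equation}
It has exactly one root $w_+(x)$ in $(\beta^{-2},\infty)$, because $w\mapsto w/\alpha-1/U(w)$ is an increasing bijection from this interval to $\RR$. Let $w_c(x)$ be either of the other two roots. Define a function and a measure on $[0,\infty)$ by
\begin{equation}\label{eq:psi_nu}
\psi(x)\coloneqq\alpha\beta^2x-U(w_+(x)),\qquad
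\nu(\rd x)\coloneqq(1-\alpha)_+\delta_0(\rd x)+\frac\alpha\pi\big|\Im U(w_c(x))\big|\,\rd x .
\end{equation}
Since $\psi=1+\beta^2-1/w_+-\alpha\beta^2/U(w_+)$, the function $\psi$ is bounded and continuous.

\begin{theorem}[Limit of the MMSE]\label{thm:formula}
For all $\alpha>0$ and $0<\beta\leq1$,
\begin{equation*}
\lim_{d\to\infty}\MMSE_d=\lim_{d\to\infty}\frac1d\,\EE\|\psi(\hG)-J^\star\|^2=\beta^2-\int\psi^2\,\rd\nu .
\end{equation*}
\end{theorem}

Mean-field inversion applies $x\mapsto-1/x$ to $\hG$, up to a diagonal term, and is undefined for $\alpha<1$. Theorem~\ref{thm:formula} says that replacing this function by $\psi$ makes it Bayes-optimal, for every $\alpha$.

\begin{remark}[Scope]
For $\beta>1$ we do not give a formula for $\MMSE_d$, and we do not claim that it converges. Theorem~\ref{thm:main} matches it along the full sequence of dimensions regardless. Our proof uses the absence of an external field, in Step~2 of Lemma~\ref{lem:nojump}. We have not optimized the powers of $\eta$.
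\end{remark}

\section{Sketch of proofs of the main results}

We present the three ingredients in turn. The appendices contain the complete proofs.

\subsection{A Gaussian surrogate for the correlations -- ingredient (i)}

\begin{proposition}[Accuracy of the surrogate]\label{prop:surrogate}
For all $\alpha,\beta>0$ and all small enough $\eta$,
\begin{equation}\label{eq:accuracy}
\limsup_{d\to\infty}\frac1d\,\EE\|\Gamma(J^\star)-\Gamma_\eta(J^\star)\|_*\leq C\eta^{1/3}.
\end{equation}
\end{proposition}

We decompose $P_{J^\star}$ by conditioning on a Gaussian observation of a sample $\sigma$, with signal-to-noise ratio $t$. Two scales matter. At $t\approx\sqrt{\log d}/d$, the observation carries so little information that the conditional mean of $\sigma$ lies near a subspace of dimension $\sqrt d$, which $\Pi$ finds. At small constant $t$, the conditional measure is regular enough for the cavity method to give its covariance.

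The main difficulty is to show that the two scales describe the same states. A state at the first scale could in principle split into many states at the second, and the learner would then be unable to find them. We rule this out in Lemma~\ref{lem:nojump}: such a splitting would give a state more entropy than its energy allows. The proof of Proposition~\ref{prop:surrogate} is in Appendix~\ref{app:surrogate}.

\subsection{Stability of the posterior -- ingredient (ii)}

\begin{lemma}[Stability]\label{lem:stability}
Let $\eta$ be small enough. Let $\Gamma_\eta:\mcS_d\to\mcS_d$ be any $\mcD$-measurable map that is monotone, is $\eta^{-2}$-Lipschitz, and satisfies \eqref{eq:accuracy}. Then the iteration \eqref{eq:iteration} satisfies \eqref{eq:W2}.
\end{lemma}

We couple \eqref{eq:iteration} with the stationary Langevin diffusion of the true posterior. At each time, this diffusion has the same joint law with the data as $J^\star$. The surrogate therefore needs to be accurate only at $J^\star$, and never at the iterates. Its error is paired with a difference of two matrices of bounded operator norm, so a nuclear norm bound suffices. See Appendix~\ref{app:stability}.

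\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map \eqref{eq:surrogate} is monotone and $\eta^{-2}$-Lipschitz by Appendix~\ref{app:matrices}. Proposition~\ref{prop:surrogate} and Lemma~\ref{lem:stability} give \eqref{eq:W2}. The excess error in \eqref{eq:excess} equals
\begin{equation*}
\frac1d\EE\big\|\widehat J_\eta-\EE[J^\star|\mcD]\big\|^2\leq\frac1d\EE\big\|\EE[Y_N|\mcD]-\EE[J^\star|\mcD]\big\|^2+9\beta^2\eta ,
\end{equation*}
and the distance between two means is at most the $\mathcal W_2$ distance between the laws.
\end{proof}

\subsection{Reduction to matrix denoising -- ingredient (iii)}

For $\beta\leq1$ there is a single state, with zero magnetization, and the surrogate can be taken rotationally equivariant. The posterior mean is then close to a Lipschitz spectral function of $\hG$. The following lemma identifies the best such function.

\begin{lemma}[Spectral overlaps]\label{lem:spectral}
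Let $\beta\leq1$. For every bounded continuous $\phi$, we have $\tr\phi(\hG)\to\int\phi\,\rd\nu$ and $\tr[J^\star\phi(\hG)]\to\int\phi\psi\,\rd\nu$ in probability.
\end{lemma}

Lemma~\ref{lem:spectral} and Theorem~\ref{thm:formula} are proved in Appendix~\ref{app:formula}.

\appendix
\section{Classical definitions and remarks}

In Appendices A, B and D we write $J$ for $J^\star$.

\subsection{Matrix inequalities}\label{app:matrices}

If $A,B\in\mcS_d$ have eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, then for any functions $f,g$,
\begin{equation*}
\Tr[(f(A)-f(B))(g(A)-g(B))]=\sum_{i,j}(f(a_i)-f(b_j))(g(a_i)-g(b_j))(u_i\cdot v_j)^2 .
\end{equation*}
The function $f_\eta$ is non-increasing and $\eta^{-2}$-Lipschitz. Hence $F_\eta(m,\cdot)$ is monotone and $\eta^{-2}$-Lipschitz, and
\begin{equation}\label{eq:lip_m}
\|F_\eta(m,J)-F_\eta(m',J)\|_*\leq C_\eta\sqrt d\,\|m-m'\|\qquad\text{for }\|m\|,\|m'\|\leq\sqrt d .
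\end{equation}
If $A$ has rank at most $r$, then $\|AB\|_*\leq\|A\|_\op\|B\|_{(r)}$. The event $\|J\|_\op>3\beta$ has probability $e^{-\Omega(d)}$, and $\|J\|_\op$ has bounded moments. This event is therefore negligible in every expectation below.

\subsection{Stochastic localization}

Let $\sigma\sim P_J$ and $y_t\coloneqq t\sigma+\mathsf B_t$, where $\mathsf B$ is an independent standard Brownian motion in $\RR^d$. Let $\mcF_t$ be generated by $J$ and $(y_s)_{s\leq t}$. The law of $\sigma$ given $\mcF_t$ is proportional to $P_J(\sigma)e^{y_t\cdot\sigma}$, and we denote its average by $\av\cdot_t$. Set
\begin{equation*}
m_t\coloneqq\av\sigma_t,\qquad q_t\coloneqq\frac{\|m_t\|^2}{d},\qquad\tau\coloneqq\sigma-m_t,\qquad\chi_t\coloneqq\av{\tau\tau^\top}_t,\qquad\chi^{(p)}_t\coloneqq\av{\tau^{\otimes p}}_t .
\end{equation*}
Then $\Tr\chi_t=d(1-q_t)$, and $\|\chi_t^{(p)}\|^2=\av{(\tau^1\cdot\tau^2)^p}_t$ for independent replicas $\tau^1,\tau^2$.

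For any function $\varphi$ of $\sigma$, the martingale $\av\varphi_t$ has quadratic variation $\|\av{\varphi\tau}_t\|^2\rd t$ \cite{Eld20,EM22}. Thus, if $\varphi$ is tensor-valued and may depend on $\mcF_s$,
\begin{equation}\label{eq:QV}
\int_s^t\EE\|\av{\varphi\otimes\tau}_u\|^2\rd u\leq\EE\|\av\varphi_t\|^2,
\qquad\text{and in particular}\qquad\int_0^\infty\EE\|\chi_u\|^2\rd u\leq d .
\end{equation}
The I-MMSE relation \cite{GSV05} and comparison with the best linear estimator give, respectively,
\begin{equation}\label{eq:immse}
H(\sigma|\mcF_s)=\frac d2\int_s^\infty\EE[1-q_t]\,\rd t,
\qquad\EE[\Tr\chi_{t+s}|\mcF_t]\leq\Tr[\chi_t(I+s\chi_t)^{-1}].
\end{equation}
Finally, suppose that $\EE\|\chi_s\|^2=o(d^2)$. Let $x$ be $\mcF_s$-measurable with $\|x\|=O(\sqrt d)$, and let $t\geq s$. Chebyshev's inequality gives, with $\tau$ and its replicas taken at time $s$,
\begin{equation}\label{eq:pure}
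\begin{gathered}
x\cdot\tau=o_P(d),\qquad\tau^1\cdot\tau^2=o_P(d),\\
\|\tau\|^2=d(1-q_s)+o_P(d),\qquad\|m_t-m_s\|^2=d(q_t-q_s)+o_P(d).
\end{gathered}
\end{equation}

\section{Gaussian surrogate: proof of Proposition~\ref{prop:surrogate}}\label{app:surrogate}

In Sections~\ref{app:cavity}--\ref{app:moments} we allow $J=\beta_dW$ for any sequence $\beta_d\to\beta$. The results then also apply to the system with one spin removed.

\subsection{Cavity estimates}\label{app:cavity}

Write $\sigma=(\rho,\eps)$, where $\eps$ is the last spin, and let $g\coloneqq(J_{di})_{i<d}$. A superscript $\circ$ refers to the Ising model on the first $d-1$ spins, with the corresponding block of $J$ and coordinates of $y_t$.

Let $\PP^\circ$ be the law under which $\rho$ is drawn from this smaller model, $\eps$ is uniform, and $g$ and $\eps$ are independent of each other and of the smaller model and its sample. We still set $y_t=t\sigma+\mathsf B_t$. Then
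\begin{equation}\label{eq:density}
\frac{\rd\PP}{\rd\PP^\circ}=\frac{e^{\eps g\cdot\rho}}{\mcZ(g)},\qquad
\mcZ(g)\coloneqq\av{\cosh(g\cdot\rho)}^\circ_0\geq1,\qquad
\EE^\circ\Big(\frac{\rd\PP}{\rd\PP^\circ}\Big)^2\leq e^{2\beta_d^2}.
\end{equation}
Bounds in probability therefore transfer from $\PP^\circ$ to $\PP$. Define
\begin{equation*}
D_t\coloneqq\Diag(1-m_{t,i}^2),\qquad c_t\coloneqq\beta^2(1-q_t),\qquad\mcE_t\coloneqq\chi_t+D_t(c_tI-J)\chi_t-D_t .
\end{equation*}

\begin{lemma}[Cavity estimates]\label{lem:cavity}
Let $t=t_d$ be a bounded time, either deterministic or independent of all other variables.
\begin{itemize}
\item[$(a)$] If $\|\chi_t^\circ\|=o_P(d)$ under $\PP^\circ$, then under $\PP$ we have $(m_{t,i})_{i<d}=m_t^\circ+o_P(\sqrt d)$ and
\begin{equation*}
\atanh m_{t,d}=g\cdot m^\circ_t+y_{t,d}+o_P(1),\qquad\Cov_t(\eps,g\cdot\rho)=(1-m_{t,d}^2)c_t+o_P(1).
\end{equation*}
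\item[$(b)$] Suppose that $\|\chi^\circ_t\|=O_P(\sqrt d)$, $\|\chi^{\circ(4)}_t\|=o_P(d^{3/2})$ and $\|\chi_t^\circ m_t^\circ\|=o_P(d)$ under $\PP^\circ$. Then the last row of $\mcE_t$ is $o_P(1)$ under $\PP$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $t$. In this proof, $\av\cdot$ means $\av\cdot^\circ_t$ and $\tau\coloneqq\rho-m^\circ$. Put $Q\coloneqq\tau^1\cdot\tau^2/d$, $c^\circ\coloneqq\beta_d^2\Tr\chi^\circ/d$ and $\zeta\coloneqq-2\beta_d^2\,m^\circ\cdot\tau/d$, so that $\beta_d^2\|\tau\|^2/d=c^\circ+\zeta$. Both $Q$ and $\zeta$ are bounded, and
\begin{equation}\label{eq:Qzeta}
\av{Q^2}^{1/2}=\frac{\|\chi^\circ\|}{d},\quad\av{Q^4}^{1/2}=\frac{\|\chi^{\circ(4)}\|}{d^2},\quad
\av{\zeta^2}\leq C\av{Q^2}^{1/2},\quad\av{\zeta^4}\leq C\av{Q^4}^{1/2}.
\end{equation}
For complex $|s|\leq2$, define
\begin{equation*}
A(s)\coloneqq e^{-s^2c^\circ/2}\av{e^{sg\cdot\tau}},\qquad V(s)\coloneqq e^{-s^2c^\circ/2}\av{\tau e^{sg\cdot\tau}},\qquad v\coloneqq\chi^\circ g .
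\end{equation*}
Let $\omega\coloneqq e^{s^2\zeta/2}$ and $\kappa\coloneqq|s|^2\beta_d^2$. Under $\PP^\circ$, the vector $g$ is Gaussian and independent of $\av\cdot$. Expanding in Hermite polynomials of $g$ gives
\begin{align*}
\EE_g|A(s)-1|^2&=|\av\omega-1|^2+\av{\omega^1\bar\omega^2(e^{\kappa Q}-1)},\\
\EE_g\|V(s)-sv\|^2&=\|\av{\tau\omega}\|^2+\kappa d\av{(\omega^1-1)(\bar\omega^2-1)Q^2}+d\av{\omega^1\bar\omega^2Q(e^{\kappa Q}-1-\kappa Q)},
\end{align*}
where the superscripts on $\omega$ are replica indices.

By \eqref{eq:Qzeta}, the first line is at most $C\|\chi^\circ\|/d$. In the second line, write $\omega=1+s^2\zeta/2+O(\zeta^2)$. We have $\av{\tau\zeta}=-2\beta_d^2\chi^\circ m^\circ/d$, and $\|\av{\tau\varphi}\|^2\leq\|\chi^\circ\|\av{|\varphi|^2}$ for any scalar $\varphi$. These bound the first term. The Cauchy--Schwarz inequality bounds the other two by $Cd\av{Q^2}^{1/2}\av{Q^4}^{1/2}$. Altogether,
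\begin{equation*}
\EE_g\|V(s)-sv\|^2\leq\frac{C}{d^2}\big(\|\chi^\circ m^\circ\|^2+\|\chi^\circ\|\,\|\chi^{\circ(4)}\|\big).
\end{equation*}
These bounds are uniform in $|s|\leq2$, so Cauchy's formula extends them to the derivatives at $s=\pm1$. At these two points we get $A=1+o_P(1)$ and $A'=o_P(1)$ in both cases of the lemma. In case $(b)$ we also get $V=sv+o_P(1)$, $V'=v+o_P(1)$ and $v=O_P(1)$.

Under the full measure $\av\cdot_t$, the event $\eps=s$ has probability proportional to $e^{s(g\cdot m^\circ+y_d)}A(s)$. Conditionally on this event,
\begin{equation*}
\EE[g\cdot\tau]=sc^\circ+\frac{A'(s)}{A(s)},\qquad\EE[\tau]=\frac{V(s)}{A(s)},\qquad\Cov(g\cdot\rho,\rho)=\Big(\frac VA\Big)'(s).
\end{equation*}
Moreover $\|V(s)\|^2\leq\|\chi^\circ\|\av{e^{2sg\cdot\tau}}=o_P(d)$. This gives the first claim of $(a)$, hence $c=c^\circ+o_P(1)$, and the other two claims follow.

For $(b)$, let $\delta\coloneqq1-m_d^2$. The law of total covariance gives
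\begin{equation*}
\Cov_t(\eps,\rho)=\delta v+o_P(1),\qquad\Cov_t(g\cdot\rho,\rho)=v+\delta cv+o_P(1).
\end{equation*}
Since $J_{dd}=o_P(1)$, the off-diagonal part of the last row of $\mcE$ is $\delta v+\delta(c\delta v-v-\delta cv)+o_P(1)=o_P(1)$. By $(a)$, its diagonal entry is $\delta+\delta(c\delta-\delta c)-\delta+o_P(1)=o_P(1)$.
\end{proof}

\subsection{States do not split}

Call a bounded deterministic sequence of times $t=t_d$ \emph{pure} if $\EE\|\chi_t\|^2+\EE^\circ\|\chi_t^\circ\|^2=o(d^2)$. By \eqref{eq:QV}, there is a pure sequence in $[0,\sqrt{\log d}/d]$. Throughout, $t_0$ denotes a pure sequence tending to $0$.

\begin{lemma}[Continuity of the localization]\label{lem:nojump}
Every subsequence of dimensions has a further subsequence along which almost every fixed $t>0$ is pure, and
\begin{equation*}
\|m_t-m_s\|^2\leq\big(4\sqrt{t-s}+o_P(1)\big)\,d
\end{equation*}
whenever $t$ is a fixed pure time, $s$ is a fixed pure time or $s=t_0$, and $s<t\leq s+1$.
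\end{lemma}

\begin{proof}
Choose the subsequence so that $\sum1/d<\infty$. By \eqref{eq:QV} and Fubini's theorem, almost every $t$ is then pure. By compactness, we may also assume that $\mu_d\coloneqq\frac1d\sum_i\delta_{m_{t_0,i}}$ converges in law to a random probability measure $\mu$ on $[-1,1]$.

Let $\mathsf v(a,x)$ be the minimal mean squared error for estimating a spin $\eps$ of mean $a$ from $x\eps+\sqrt x\,\xi$, with $\xi\sim\mathcal N(0,1)$. Its derivative in $x$ is minus the expected squared posterior variance. For $a=\tanh h$, a Gaussian change of variables gives
\begin{equation}\label{eq:dv}
-\partial_x\mathsf v(a,x)=e^{-x/2}\sech(h)\,k_x(h)\in(0,1],\qquad k_x(h)\coloneqq\EE\sech^3(h+\sqrt x\,\xi).
\end{equation}
Both $\mathsf v$ and $\partial_x\mathsf v$ extend continuously by $0$ at $a=\pm1$. Define
\begin{equation*}
M_\mu(x)\coloneqq\int\mathsf v(a,x)\,\mu(\rd a),\qquad T_\mu(x)\coloneqq x-\beta^2\big(M_\mu(0)-M_\mu(x)\big),
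\end{equation*}
and note that $M_{\mu_d}(0)=1-q_{t_0}$.

\head{Step 1: a fixed point equation} Fix a pure $t>0$ and let $x_t\coloneqq t+\beta^2(q_t-q_{t_0})_+$. We claim that
\begin{equation}\label{eq:fixed}
1-q_t=M_{\mu_d}(x_t)+o_P(1),\qquad\text{and hence}\qquad T_{\mu_d}(x_t)=t+o_P(1).
\end{equation}
The second statement follows from the first because $q_t-q_{t_0}\geq-o_P(1)$ by \eqref{eq:pure}.

We first work under $\PP^\circ$. Put $e_1\coloneqq m^\circ_t-m^\circ_{t_0}$, $e_2\coloneqq\rho-m_t^\circ$, and $e\coloneqq\lambda_1e_1+\lambda_2e_2$ for fixed real $\lambda_1,\lambda_2$. For bounded continuous $\varphi$, let
\begin{equation*}
X\coloneqq\varphi(\mu_d^\circ,q_t^\circ)\Big(\exp(\mathrm i\,g\cdot e)-\exp\big(-\beta_d^2\|e\|^2/2d\big)\Big).
\end{equation*}
Let $e'$ come from a second copy of $(\rho,y^\circ)$, conditionally independent given $\mcF^\circ_{t_0}$. Integrating over $g$, and using $\EE^\circ[ee^\top|\mcF_{t_0}^\circ]\preceq C_\lambda\chi^\circ_{t_0}$, we get
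\begin{equation*}
\EE^\circ\big|\EE^\circ[X|\mcF^\circ_{t_0},g]\big|^2\leq\frac{C_{\lambda,\varphi}}{d}\,\EE^\circ|e\cdot e'|\leq\frac{C_{\lambda,\varphi}}{d}\big(\EE^\circ\|\chi_{t_0}^\circ\|^2\big)^{1/2}\to0 .
\end{equation*}
The vector $(g\cdot m_{t_0}^\circ,\mcZ(g),\mu_d^\circ,q_t^\circ,g\cdot e_1,g\cdot e_2)$ is tight, and its first two entries are functions of $\mcF^\circ_{t_0}$ and $g$. Let $(h,\mcZ,\mu,q,G_1,G_2)$ be any limit point, and put $\bar q\coloneqq1-M_\mu(0)$. By the last display and \eqref{eq:pure}, conditionally on $(h,\mcZ,\mu,q)$ the variables $G_1,G_2$ are independent centered Gaussians, with variances $\beta^2(q-\bar q)$ and $\beta^2(1-q)$.

By \eqref{eq:density}, the limit law under $\PP$ is obtained by tilting with $e^{\eps(h+G_1+G_2)}/\mcZ$. After tilting, and given $(h,\mcZ,\mu,q)$, the spin $\eps$ has mean $\tanh h$. Given also $\eps$, we have $G_1+y_{t,d}\sim\mathcal N(\eps x,x)$ with $x=t+\beta^2(q-\bar q)$. By Lemma~\ref{lem:cavity}$(a)$, the vector $(m_{t_0,d},m_{t,d},\mu_d,q_t)$ converges in law to $(\tanh h,\tanh(h+G_1+y_{t,d}),\mu,q)$. The second entry is the posterior mean in the scalar channel that defines $\mathsf v$. Therefore
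\begin{equation*}
\EE\Big[\varphi(\mu_d,q_t)\big(1-m_{t,d}^2-\mathsf v(m_{t_0,d},x_t)\big)\Big]\to0 .
\end{equation*}
By exchangeability, we may replace the last site by the average over all sites. Choosing $\varphi=1-q_t-M_{\mu_d}(x_t)$, which is a continuous function of $(\mu_d,q_t)$, proves \eqref{eq:fixed}.

\head{Step 2: convexity} We claim that almost surely
\begin{equation}\label{eq:monotone}
x\mapsto-e^{x/2}M_\mu'(x)\quad\text{is positive and non-increasing.}
\end{equation}
Positivity holds because $h$ is finite, so that $\mu$ has no mass at $\pm1$. Integrating the tilt over $\eps,G_1,G_2$ leaves $\cosh(h)e^{\beta^2M_\mu(0)/2}/\mcZ$. By exchangeability and \eqref{eq:dv}, for continuous $\varphi\geq0$,
\begin{equation}\label{eq:prekopa}
\EE\big[-\varphi(\mu)e^{x/2}M_\mu'(x)\big]=\lim_d\EE^\circ\Big[\varphi(\mu_d^\circ)\,e^{\beta^2(1-q_{t_0}^\circ)/2}\ \EE_g\frac{k_x(g\cdot m_{t_0}^\circ)}{\mcZ(g)}\Big].
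\end{equation}
The function $\mcZ(g)$ is even and log-convex, while $\sech^3$ and the Gaussian density are even and log-concave. By Pr\'ekopa's theorem, marginals of log-concave functions are log-concave. Hence
\begin{equation*}
r\mapsto\EE_g\big[\sech^3(g\cdot m_{t_0}^\circ+r)/\mcZ(g)\big]
\end{equation*}
is even and log-concave, and so non-increasing in $|r|$. Taking $r=\sqrt x\,\xi$ shows that \eqref{eq:prekopa} is non-increasing in $x$. Since $\varphi\geq0$ is arbitrary, \eqref{eq:monotone} follows.

Consequently $T_\mu$ is strictly convex, with $T_\mu(0)=0$ and $T_\mu(\infty)=\infty$. Let $x_*\geq0$ be its largest zero. For $t>0$, the equation $T_\mu(x)=t$ has a unique solution $x_\mu(t)$, and $x_\mu(t)>x_*$. By \eqref{eq:fixed}, the variables $1-q_t$ converge in law to $M_\mu(x_\mu(t))$, jointly with $\mu_d$ and over any finite set of pure times. It remains to exclude a jump at $t=0$, that is, to show that $x_*=0$.

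\head{Step 3: the entropy} Let $\mathsf H(a)=\frac12\int_0^\infty\mathsf v(a,x)\rd x$ be the entropy of a spin of mean $a$, and let
\begin{equation*}
\mathsf s(\mu)\coloneqq\frac12\int_0^\infty M_\mu T_\mu'\,\rd x=\int\mathsf H\,\rd\mu-\frac{\beta^2}{4}M_\mu(0)^2 .
\end{equation*}
We have $\EE[1-q_t]\leq\mathsf v(0,t)\leq e^{-t/2}$, so dominated convergence applies in \eqref{eq:immse}. Substituting $t=T_\mu(x)$ and integrating by parts on $[0,x_*]$ gives
\begin{equation}\label{eq:entropy_exact}
\lim_d\frac1dH(\sigma|\mcF_{t_0})=\frac12\EE\int_{x_*}^\infty M_\mu T'_\mu\,\rd x=\EE\,\mathsf s(\mu)+\frac12\EE\int_0^{x_*}M_\mu'T_\mu\,\rd x .
\end{equation}
On $(0,x_*)$, both $M'_\mu$ and $T_\mu$ are strictly negative. To conclude that $x_*=0$ almost surely, it is thus enough to bound the left-hand side by $\EE\,\mathsf s(\mu)$.

\head{Step 4: the energy bounds the entropy} Fix an integer $L$. Round each coordinate of $m_{t_0}$ to the grid $L^{-1}\mathbb Z\cap[-1,1]$ to get $\bar m$. Draw replicas $\underline\sigma=(\sigma^{(1)},\dots,\sigma^{(L)})$ from $\av\cdot_{t_0}$. Then
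\begin{equation}\label{eq:chain}
L\,H(\sigma|\mcF_{t_0})\leq H(\underline\sigma|J,\bar m)\leq L\sum_iH(\sigma_i|\bar m_i)-I(\underline\sigma,\bar m;J)+d\log(2L+1).
\end{equation}
Let $S\coloneqq\sum_{a\leq L}(\sigma^{(a)}-\bar m)(\sigma^{(a)}-\bar m)^\top$. For deterministic $S$ we have $\log\EE e^{\Tr[JS]/2}=\beta_d^2\|S\|^2/4d$. The Donsker--Varadhan inequality therefore gives
\begin{equation*}
I(\underline\sigma,\bar m;J)\geq\frac12\EE\Tr[JS]-\frac{\beta_d^2}{4d}\EE\|S\|^2 .
\end{equation*}
By exchangeability and Lemma~\ref{lem:cavity}$(a)$,
\begin{equation*}
\EE\tr[J\chi_{t_0}]=\EE\Cov_{t_0}(\eps,g\cdot\rho)\to\beta^2\,\EE M_\mu(0)^2 .
\end{equation*}
Uniform integrability holds here because $\EE(g\cdot\rho)^2\leq C$ by \eqref{eq:density}. Since $\|m_{t_0}-\bar m\|^2\leq d/L^2$, this limit and \eqref{eq:pure} give
\begin{equation*}
\frac{\EE\Tr[JS]}{Ld}\geq\beta^2\EE M_\mu(0)^2-\frac C{L^2}-o(1),\qquad
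\frac{\EE\|S\|^2}{Ld^2}\leq\EE M_\mu(0)^2+\frac{C}{L^2}+o(1).
\end{equation*}
Finally, $H(\sigma_i|\bar m_i)=\EE\,\mathsf H(\EE[m_{t_0,i}|\bar m_i])$, and $\mathsf H$ is uniformly continuous. Divide \eqref{eq:chain} by $Ld$, let $d\to\infty$, and then let $L\to\infty$. This bounds \eqref{eq:entropy_exact} by $\EE\,\mathsf s(\mu)$, so $x_*=0$ almost surely.

\head{Step 5: conclusion} Since $x_*=0$, we have $T_\mu'(0)=1+\beta^2M_\mu'(0)\geq0$, which is Plefka's condition \cite{Ple82}. By \eqref{eq:monotone}, $T_\mu'(x)\geq1-e^{-x/2}\geq\min(x,4)/5$. Thus $T_\mu(x+r)-T_\mu(x)\geq\min(r,4)^2/10$ for all $x,r\geq0$. With $x_\mu(0)\coloneqq0$, it follows that $x_\mu(t)-x_\mu(s)\leq4\sqrt{t-s}$ for $0\leq s<t\leq s+1$. As $|M'_\mu|\leq1$, we get $q_t-q_s\leq4\sqrt{t-s}+o_P(1)$, and \eqref{eq:pure} ends the proof.
\end{proof}

Since $\EE\|m_t-m_{t_0}\|^2$ is non-decreasing in $t\geq t_0$, Lemma~\ref{lem:nojump} implies that along the full sequence
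\begin{equation}\label{eq:sqrt}
\limsup_{d\to\infty}\frac1d\EE\|m_t-m_{t_0}\|^2\leq4\sqrt t\qquad\text{for every fixed }t\in(0,1).
\end{equation}

\subsection{Higher moments and the TAP identity}\label{app:moments}

\begin{lemma}\label{lem:moments}
We have $\int_0^1\EE\big[d^{-3/2}\|\chi_u^{(4)}\|+d^{-1}\|\chi_um_u\|\big]\rd u\to0$.
\end{lemma}

\begin{proof}
It suffices to argue along a subsequence given by Lemma~\ref{lem:nojump}. The integrand is at most $5\EE\|\chi_u\|/\sqrt d$, so $[0,t_0]$ contributes at most $5\sqrt{t_0}$ by \eqref{eq:QV}. Fix $\Delta\in(0,1)$ and pure times $t_0=s_0<s_1<\dots<s_p\in[1,2]$ with gaps at most $\Delta$.

Consider one interval $[s,s']$, and put $a_u\coloneqq m_u-m_s$. Expand $\sigma-m_s=\tau+a_u$, and use $\|\chi^{(3)}_u\|\leq2\sqrt d\|\chi_u\|$ and $\|a_u\|\leq2\sqrt d$. This gives
\begin{align*}
\|\chi_u^{(4)}\|&\leq\|\av{(\sigma-m_s)^{\otimes3}\otimes\tau}_u\|+12\sqrt d\,\|a_u\|\,\|\chi_u\|,\\
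\|\chi_um_u\|&\leq\|\chi_um_s\|+\|a_u\|\,\|\chi_u\| .
\end{align*}
We apply \eqref{eq:QV} with $\varphi=(\sigma-m_s)^{\otimes3}$, and with $\varphi=m_s\cdot(\sigma-m_s)$. Purity of $s'$ and $s$, together with Lemma~\ref{lem:nojump}, yields
\begin{align*}
\int_s^{s'}\EE\|\av{(\sigma-m_s)^{\otimes3}\otimes\tau}_u\|^2\rd u&\leq\EE\|a_{s'}\|^6+o(d^3)\leq\big(64(s'-s)^{3/2}+o(1)\big)d^3,\\
\int_s^{s'}\EE\|\chi_um_s\|^2\rd u&\leq\EE[m_s^\top\chi_sm_s]=o(d^2).
\end{align*}
Also $\EE\|a_u\|^2\leq\EE\|a_{s'}\|^2\leq(4\sqrt\Delta+o(1))d$. Sum over the intervals, and use the Cauchy--Schwarz inequality and \eqref{eq:QV}. The integral in the lemma is then at most $C\Delta^{1/4}+o(1)$, and $\Delta$ is arbitrary.
\end{proof}

\begin{lemma}[TAP identity]\label{lem:tap}
We have $\int_0^1\EE\|\mcE_u\|_*\,\rd u=o(d)$.
\end{lemma}

\begin{proof}
Let $u$ be uniform on $[0,1]$, and let $R$ be the norm of the last row of $\mcE_u$. Lemma~\ref{lem:moments} and \eqref{eq:QV}, applied to the system of $d-1$ spins, verify the hypotheses of Lemma~\ref{lem:cavity}$(b)$. Hence $R=o_P(1)$. Moreover $\EE R^2=\EE\|\mcE_u\|^2/d\leq C$ by \eqref{eq:QV}, so $\EE R\to0$. The nuclear norm is at most the sum of the norms of the rows, and these are identically distributed.
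\end{proof}

\subsection{Inverting the TAP identity}

From now on $\beta_d=\beta$, and $u$ is an independent uniform time in $[t/2,t]$. For a non-negative random variable $X$, we write $X\lesssim\theta$ if $\limsup_{t\downarrow0}\limsup_{d\to\infty}\EE X/d\leq C\theta$.

For any $s\in(0,1)$ and any random integer $r$, the bound $\chi_u(I+s\chi_u)^{-1}\preceq I/s$ and \eqref{eq:immse} give
\begin{equation*}
\EE\|\chi_u\|_{(r)}\leq\frac{\EE r}{s}+\EE\Tr[\chi_u-\chi_u(I+s\chi_u)^{-1}]\leq\frac{\EE r}{s}+\EE\|m_{t+s}-m_{t_0}\|^2 .
\end{equation*}
The same holds with $t_0$ in place of $u$. Taking $s=\theta^{2/3}$ and using \eqref{eq:sqrt}, we obtain for $\theta\in(0,1)$
\begin{equation}\label{eq:kyfan}
r\lesssim\theta\quad\Longrightarrow\quad\|\chi_u\|_{(r)}+\|\chi_{t_0}\|_{(r)}\lesssim\theta^{1/3}.
\end{equation}

\begin{lemma}[Covariance of a state]\label{lem:invert}
We have $\|\chi_u-F_\eta(m_{t_0},J)\|_*\lesssim\eta^{1/3}$.
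\end{lemma}

\begin{proof}
We drop the index $u$. Let $D_\eta\coloneqq\max(D,\eta)$ and $K\coloneqq B_\eta(m)-J=D_\eta^{-1}+cI-J$. Then
\begin{equation}\label{eq:Kchi}
K\chi-I=D_\eta^{-1}\mcE+D_\eta^{-1}(D_\eta-D)\big((cI-J)\chi-I\big).
\end{equation}
The matrix $D_\eta^{-1}(D_\eta-D)$ has operator norm at most $1$ and rank $r\coloneqq\#\{i:1-m_i^2<\eta\}$. Conditioning on $\rho$ shows that $1-m_d^2\geq\av{\sech^2(g\cdot\rho+y_d)}$. By Jensen's inequality and \eqref{eq:density},
\begin{equation*}
\EE(1-m_d^2)^{-4}\leq\EE\cosh^8(g\cdot\rho+y_d)\leq C .
\end{equation*}
Hence $r\lesssim\eta^4$. By \eqref{eq:Kchi}, Lemma~\ref{lem:tap} and \eqref{eq:kyfan}, the error $\mathsf e\coloneqq\|K\chi-I\|_*$ satisfies $\mathsf e\lesssim\eta^{4/3}$.

Let $P$ be the spectral projection of $K$ on $(-\infty,\eta)$, and let $r'$ be its rank. Since $\chi\succeq0$ and $PK\preceq\eta P$,
\begin{equation*}
r'\leq\Tr[PK\chi]+\mathsf e\leq\eta\|\chi\|_{(r')}+\mathsf e\leq\eta d+\mathsf e .
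\end{equation*}
In particular $r'\lesssim\eta$. The identity
\begin{equation*}
f_\eta(K)-\chi=(I-P)f_\eta(K)(I-K\chi)+P/\eta-P\chi
\end{equation*}
and \eqref{eq:kyfan} now give $\|f_\eta(K)-\chi\|_*\leq2\mathsf e/\eta+2\|\chi\|_{(r')}\lesssim\eta^{1/3}$. Here $f_\eta(K)=F_\eta(m_u,J)$. By \eqref{eq:lip_m} and \eqref{eq:sqrt}, replacing $m_u$ by $m_{t_0}$ costs nothing as $t\downarrow0$.
\end{proof}

\subsection{Finding the states from the data}

We now take $t_0\leq\sqrt{\log d}/d$. The sample $\sigma$ used in the localization is independent of $\mcD$ given $J$.

\begin{lemma}\label{lem:projection}
We have $\EE\|\Pi\sigma-m_{t_0}\|^2=o(d)$.
\end{lemma}

\begin{proof}
Write $m=m_{t_0}$, and let $P$ be the spectral projection of $\Gamma=\Gamma(J)$ on $[0,\sqrt d]$. We bound the three terms of
\begin{equation*}
\Pi\sigma-m=\Pi(\sigma-m)-(I-\Pi)Pm-(I-\Pi)(I-P)m .
\end{equation*}
For the first term, $\EE\|\Pi(\sigma-m)\|^2=\EE\Tr[\Pi\chi_{t_0}]\leq\EE\|\chi_{t_0}\|_{(k)}=o(d)$ by \eqref{eq:kyfan}.

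For the second term, $\EE\|Pm\|^2=\EE[\sigma^\top P\sigma']$, where $\sigma'$ is a replica from $\av\cdot_{t_0}$. If $\sigma$ and $\sigma'$ were independent given $J$, then $\sigma^\top P\sigma'$ would have second moment $\EE\Tr[(P\Gamma)^2]\leq d^{3/2}$. The event $|\sigma^\top P\sigma'|>d^{7/8}$ would then have probability at most $d^{-1/4}$. In fact $I(\sigma;\sigma'|J)\leq I(\sigma;y_{t_0}|J)\leq dt_0/2$. By the data processing inequality, the true probability of this event is at most
\begin{equation*}
\frac{\frac12\sqrt{\log d}+\log2}{\frac14\log d}\to0 .
\end{equation*}
Hence $\EE\|Pm\|^2=o(d)$.

For the third term, let $v$ be a unit eigenvector of $\Gamma$ with eigenvalue $\lambda>\sqrt d$. The vector $\frac1{k\lambda}\sum_{a\leq k}(\sigma^a\cdot v)\sigma^a$ lies in the range of $\Pi$. Given $J$, it has mean $v$ and total variance at most $d/(k\lambda)$. Thus $\lambda\,\EE[\|(I-\Pi)v\|^2|J]\leq d/k$. There are at most $\sqrt d$ such eigenvalues, and $\EE[mm^\top|J,\Pi]\preceq\Gamma$. Therefore $\EE\|(I-\Pi)(I-P)m\|^2\leq d^{3/2}/k=o(d)$.
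\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:surrogate}]
We have $\Gamma(J)=\EE[m_um_u^\top+\chi_u|J,\Pi]$. Apply Lemma~\ref{lem:invert}. Then replace $m_u$ and $m_{t_0}$ by $\Pi\sigma$, using \eqref{eq:sqrt}, Lemma~\ref{lem:projection} and \eqref{eq:lip_m}. Letting $t\downarrow0$ gives
\begin{equation*}
\limsup_{d\to\infty}\frac1d\EE\big\|\Gamma(J)-\Pi\Gamma(J)\Pi-\EE[F_\eta(\Pi\sigma,J)|J,\Pi]\big\|_*\leq C\eta^{1/3}.
\end{equation*}
Two sampling errors remain. First,
\begin{equation*}
\EE\|\Pi(\hG-\Gamma(J))\Pi\|_*\leq\sqrt k\,\EE\|\hG-\Gamma(J)\|\leq d\sqrt{k/n}=o(d).
\end{equation*}
Second, given $(J,\Pi)$, the $\ell$ matrices averaged in \eqref{eq:surrogate} are i.i.d., with Frobenius norm at most $\sqrt d/\eta$. Their average differs from its conditional mean by at most $d/(\eta\sqrt\ell)\leq\sqrt\eta\,d$ in expected nuclear norm.
\end{proof}

\section{Stability: proof of Lemma~\ref{lem:stability}}\label{app:stability}

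Put $\lambda\coloneqq\beta^2n/d$ and
\begin{equation*}
b(X)\coloneqq-X+\lambda(\hG-\Gamma(X)),\qquad b_\eta(X)\coloneqq-X+\lambda(\hG-\Gamma_\eta(X)).
\end{equation*}
The map $b_\eta$ is $C\eta^{-2}$-Lipschitz, and $\Tr[(b_\eta(X)-b_\eta(Y))(X-Y)]\leq-\|X-Y\|^2$. Since $\gamma=\eta^5$, for small $\eta$ we get
\begin{equation}\label{eq:contract}
\|X+\gamma b_\eta(X)-Y-\gamma b_\eta(Y)\|\leq\sqrt{1-2\gamma+C\gamma^2\eta^{-4}}\,\|X-Y\|\leq(1-\gamma/2)\|X-Y\| .
\end{equation}

Let $\mathsf W$ be an independent Brownian motion in $\mcS_d$ with $\mathsf W_1\sim\GOE(d)$, and solve
\begin{equation*}
\rd X_s=b(X_s)\,\rd s+\sqrt2\,\beta\,\rd\mathsf W_s,\qquad X_0=J^\star .
\end{equation*}
The drift $b=\frac{2\beta^2}{d}\nabla\log\PP(\cdot|\mcD)$ is Lipschitz for each $d$. Given $\mcD$, the process $X$ is therefore the stationary reversible Langevin diffusion of \eqref{eq:posterior}. This has two consequences. First, $(X_s,\mcD)$ has the law of $(J^\star,\mcD)$, so that
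\begin{equation}\label{eq:drift_error}
\EE\|b(X_s)-b_\eta(X_s)\|_*\leq(C\eta^{1/3}+o(1))\,d\qquad\text{uniformly in }s.
\end{equation}
Second, the spectral theorem and the inequality $1-e^{-x}\leq x$, applied to each coordinate function, give
\begin{equation}\label{eq:increment}
\EE\|X_{s+r}-X_s\|^2\leq2\beta^2\,\EE\|\mathsf W_r\|^2=2\beta^2r(d+1).
\end{equation}

Run \eqref{eq:iteration} with $\sqrt\gamma\,W_j=\mathsf W_{(j+1)\gamma}-\mathsf W_{j\gamma}$, and let $\widetilde Y_{j+1}$ be the argument of $\Clip$. Put $\bar X_j\coloneqq\Clip(X_{j\gamma})$ and $\Delta_j\coloneqq\bar X_j-Y_j$. Then $\|\Delta_j\|_\op\leq6\beta$ and $\EE\|\bar X_j-X_{j\gamma}\|^2=o(1)$. The map $\Clip$ is the Euclidean projection onto a convex set that contains $\bar X_{j+1}$. Hence
\begin{equation}\label{eq:variational}
\|\Delta_{j+1}\|^2\leq\Tr\big[\Delta_{j+1}(\bar X_{j+1}-\widetilde Y_{j+1})\big].
\end{equation}
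The noise terms cancel in the last factor, which equals
\begin{align*}
&\big[X_{j\gamma}+\gamma b_\eta(X_{j\gamma})-Y_j-\gamma b_\eta(Y_j)\big]+\int_{j\gamma}^{(j+1)\gamma}\big(b_\eta(X_s)-b_\eta(X_{j\gamma})\big)\rd s\\
&\qquad+\int_{j\gamma}^{(j+1)\gamma}(b-b_\eta)(X_s)\,\rd s+\big[\bar X_{j+1}-X_{(j+1)\gamma}\big].
\end{align*}
In \eqref{eq:variational}, we bound the third term by the duality of operator and nuclear norms, using \eqref{eq:drift_error}. We bound the others by the Cauchy--Schwarz inequality, using \eqref{eq:contract} and \eqref{eq:increment}. With $e_j^2\coloneqq\EE\|\Delta_j\|^2/d\leq36\beta^2$, this gives
\begin{equation*}
e_{j+1}^2\leq(1-\gamma/2)e_je_{j+1}+C\gamma^{3/2}\eta^{-2}+C\gamma\eta^{1/3}+o(1).
\end{equation*}
Since $\gamma^{1/2}\eta^{-2}=\eta^{1/2}$, we deduce that $e_{j+1}^2\leq(1-\gamma/2)e_j^2+C\gamma\eta^{1/3}+o(1)$. The number of steps does not depend on $d$, so
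\begin{equation*}
e_N^2\leq36\beta^2\exp(-1/(2\eta))+C\eta^{1/3}+o(1).
\end{equation*}
Given $\mcD$, the pair $(Y_N,X_{N\gamma})$ is a coupling of the two laws in \eqref{eq:W2}. This proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

In this appendix $\beta\leq1$. We write $K\coloneqq(1+\beta^2)I-J$ and $\Sigma_\eta\coloneqq f_\eta(K)=F_\eta(0,J)$.

\subsection{A single state}

The free energy $p_d(\beta)\coloneqq\frac1d\EE\log Z(\beta W)$ is convex. Gaussian integration by parts gives $p_d'(\beta)=\frac\beta2(1-\EE\|\chi_0\|^2/d^2)$. The limit of $p_d$ exists and is differentiable on $(0,\infty)$ \cite{Tal06,Pan08}. It equals $\log2+\beta^2/4$ for $\beta\leq1$, by \cite{ALR87} and continuity. By convexity, $p_d'(\beta_d)\to\beta/2$ whenever $\beta_d\to\beta\leq1$. Hence $t_0=0$ is pure, and $m_0=0$ by symmetry. Lemma~\ref{lem:invert} and \eqref{eq:sqrt} now give
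\begin{equation}\label{eq:single}
\|\av{\sigma\sigma^\top}_u-\Sigma_\eta\|_*\lesssim\eta^{1/3}.
\end{equation}
Averaging over $y_u$ shows that the map $F_\eta(0,\cdot)$ satisfies \eqref{eq:accuracy}.

Let $A$ be a random complex matrix with $\|A\|_\op\leq1$, independent of the localization given $J$. The quantity $(y_u^\top Ay_u-u\Tr A)/u^2$ estimates $\sigma^\top A\sigma$ with mean squared error $O(d/t^2)$. The conditional mean $\av{\sigma^\top A\sigma}_u$ does at least as well. By \eqref{eq:single}, uniformly over such $A$,
\begin{equation}\label{eq:quadratic}
\EE\big|\sigma^\top A\sigma-\Tr[A\Sigma_\eta]\big|\leq(C\eta^{1/3}+o(1))\,d .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:spectral}}

We follow the resolvent arguments of \cite{Yas16,LP11}, with \eqref{eq:quadratic} as the only input on the samples. Fix $z$ with $\Im z>0$. Let $G\coloneqq(\hG-z)^{-1}$, and let $G_a$ be the same resolvent with sample $a$ removed. Then $\Tr G-\Tr G_a$ has modulus at most $1/\Im z$, and
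\begin{equation}\label{eq:SM}
\Tr G-\Tr G_a=-\frac{(\sigma^a)^\top G_a^2\sigma^a/n}{1+(\sigma^a)^\top G_a\sigma^a/n}.
\end{equation}
Moreover $|1+\Tr[G_aS]|\geq\Im z/|z|$ for every real $S\succeq0$.

\head{The spectrum} Given $J$, the Efron--Stein inequality shows that $\tr G$ has variance $O(1/d)$. Replace the samples one at a time by vectors drawn from $\mathcal N(0,\Sigma_\eta)$, which also satisfy \eqref{eq:quadratic}. By \eqref{eq:SM}, the total change of $\EE[\tr G|J]$ is at most $C_z\eta^{1/3}+o(1)$ in $L^1$.

For Gaussian samples we use the theorem of \cite{Sil95}. If the population spectrum converges to a law $\mathcal H$, then $\tr G\to s(z)$, the Stieltjes transform of a probability measure. The function $u\coloneqq s/\alpha-(1-1/\alpha)/z$ is the unique solution in the upper half-plane of $z=-1/u+\frac1\alpha\int\frac{x}{1+xu}\mathcal H(\rd x)$.

Let $\varsigma$ be the limiting spectral law of $K$, a semicircle law on $[(1-\beta)^2,(1+\beta)^2]$. The function $f_\eta(\kappa)$ differs from $1/\kappa$ on a set whose $\varsigma$-mass vanishes with $\eta$. By the rank inequality for spectral distributions, we may let $\eta\to0$. For the Ising samples we conclude that $\tr G\to s(z)$ in probability, where
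\begin{equation*}
s=\alpha u+\frac{\alpha-1}{z},\qquad z=\frac w\alpha-\frac1u,\qquad w\coloneqq\int\frac{\varsigma(\rd\kappa)}{\kappa+u}.
\end{equation*}
The semicircle equation reads $1/w+\beta^2w=1+\beta^2+u$, with $|w|\leq1/\beta$. Thus $u=U(w)$, and $w$ solves \eqref{eq:cubic} with $x=z$.

Near any $x>0$, the roots of \eqref{eq:cubic} stay away from $0$ and $\infty$. The limit law therefore has density $\frac\alpha\pi\Im u(x+\mathrm i0)$ on $(0,\infty)$. Since $|w|\leq1/\beta<w_+$, the boundary value of $w$ is one of the roots $w_c$. The atom at zero has mass $(1-\alpha)_+$, because the population law has no atom there \cite{SC95}. The limit law is thus the measure $\nu$ of \eqref{eq:psi_nu}.

\head{The overlaps} The Sherman--Morrison formula gives
\begin{equation*}
\tr K+z\tr[KG]=\tr[K\hG G]=\frac1n\sum_{a=1}^n\frac{(\sigma^a)^\top G_aK\sigma^a/d}{1+(\sigma^a)^\top G_a\sigma^a/n}.
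\end{equation*}
We have $\limsup_d\EE\|K\Sigma_\eta-I\|_*/d\leq\varsigma([0,\eta])$. By \eqref{eq:quadratic} and the limit $\eta\to0$, each numerator converges to $s$ in $L^1$. The average of the reciprocal denominators is exactly $1-\frac dn(1+z\tr G)$, which tends to $-zu$. Therefore
\begin{equation*}
\tr[JG]\to\Theta(z)\coloneqq(1+\beta^2+u)\,s+\frac{1+\beta^2}{z}\qquad\text{in probability.}
\end{equation*}
The signed measure $\phi\mapsto\tr[J\phi(\hG)]$ is dominated by $\|J\|_\op$ times the spectral law of $\hG$. It therefore converges weakly in probability to $\tilde\psi\,\rd\nu$, where $\tilde\psi$ is bounded and $\tilde\psi\,\rd\nu$ has Stieltjes transform $\Theta$. It remains to check that $\tilde\psi=\psi$ holds $\nu$-almost everywhere.

At almost every $x>0$ with $\Im u(x+\mathrm i0)>0$, Stieltjes inversion gives
\begin{equation*}
\tilde\psi(x)=\frac{\Im\Theta}{\Im s}=1+\beta^2+2\Re u+\frac{\alpha-1}{\alpha x}.
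\end{equation*}
The roots of \eqref{eq:cubic} are then $w$, $\bar w$ and $w_+$. Vieta's formulas for their sum and for the sum of their reciprocals give
\begin{equation*}
2\Re u+U(w_+)=U(w)+U(\bar w)+U(w_+)=\frac{1-\alpha}{\alpha x}-(1+\beta^2)+\alpha\beta^2x .
\end{equation*}
Hence $\tilde\psi(x)=\psi(x)$.

For $\alpha<1$ we also treat the atom. At $x=0$, the roots of \eqref{eq:cubic} are $0$, some $w_-\in(0,1)$, and $w_+$. They satisfy $U(w_\pm)=\alpha/w_\pm$ and $1/w_-+1/w_+=(1+\beta^2)/(1-\alpha)$. For $z<0$ we have $u>0$, and so $0<w\leq1/\beta$. The root near $0$ is asymptotic to $\alpha z/(1-\alpha)$, which is negative. Hence $w\to w_-$ as $z\uparrow0$, and
\begin{equation*}
\tilde\psi(0)=\lim_{z\uparrow0}\frac{\Theta(z)}{s(z)}=\frac\alpha{w_-}-\frac{\alpha(1+\beta^2)}{1-\alpha}=-\frac{\alpha}{w_+}=\psi(0).
\end{equation*}
This proves the lemma.\qed

\subsection{End of the proof}

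For bounded continuous $\phi$, Lemma~\ref{lem:spectral} and $\tr J^2\to\beta^2$ give
\begin{equation}\label{eq:risk}
\tr\big[(J-\phi(\hG))^2\big]\to\beta^2-\int\psi^2\rd\nu+\int(\phi-\psi)^2\rd\nu\qquad\text{in }L^1 .
\end{equation}
Taking $\phi=\psi$ gives the limiting error of $\psi(\hG)$, and hence the upper bound on $\MMSE_d$.

For the lower bound, run \eqref{eq:iteration} with the surrogate $F_\eta(0,\cdot)$, to which Lemma~\ref{lem:stability} applies. Then $\EE[Y_N|\mcD]=\Phi(\hG)$ for a deterministic map $\Phi:\mcS_d\to\mcS_d$, and
\begin{equation}\label{eq:lower}
\MMSE_d\geq\EE\tr\big[(J-\Phi(\hG))^2\big]-C\eta^{1/3}-o(1).
\end{equation}
The map $\Phi$ commutes with orthogonal conjugation, and $\|\Phi\|_\op\leq3\beta$. It is $2\beta^2n/d$-Lipschitz, as one sees by running the iteration on two inputs with the same noise and using \eqref{eq:contract}.

Conjugating by sign matrices shows that $\Phi(\Diag(x_i))$ is diagonal, say equal to $\Diag(\phi_i)$. Conjugating by a transposition then shows that $|\phi_i-\phi_j|\leq C|x_i-x_j|$. Thus $\Phi(\hG)=\phi(\hG)$ for a random $\phi$ in the class of $C$-Lipschitz functions bounded by $3\beta$. By the Arzel\`a--Ascoli theorem and $\tr\hG=1$, the convergence \eqref{eq:risk} still holds in $L^1$ after taking the supremum of the error over this class. Hence \eqref{eq:lower} gives
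\begin{equation*}
\liminf_{d\to\infty}\MMSE_d\geq\beta^2-\int\psi^2\rd\nu-C\eta^{1/3},
\end{equation*}
and we let $\eta\to0$.\qed

\end{document}
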